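# The Worst-Case Query Complexity of Local Search in Rounds on General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many queries are needed to find a local minimum in $t$ rounds on graphs with $n$ vertices, separation number $s$, and maximum degree $\Delta$. Brânzei, Panageas, and Paparas proved an upper bound of $O(tn^{1/t}(s\Delta)^{1-1/t})$ and a lower bound of $\Omega(tn^{1/t}-t)$. We show that the worst-case deterministic query complexity is

$$\Theta\Big(\min_{1\le k\le t}\ k\big(\Delta+n^{1/k}s^{1-1/k}\Delta^{\max(0,\,2k-1-t)/k}\big)\Big)$$

for all $t\ge1$, $1\le s\le n$, and $3\le\Delta\le n$, with absolute constants. The earlier upper bound corresponds to $k=t$. For constant $t\ge3$ it is optimal when $n\ge s\Delta^{t+1}$, and it can be too large by a polynomial factor below that threshold. For example, three rounds always suffice with $4\sqrt{sn}+\Delta$ queries.

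We also determine the worst-case randomized query complexity for every constant number of rounds.

## 1 Introduction

Many optimization methods improve a candidate solution by small changes until no change helps. The query model of local search [Ald83] measures how many evaluations of the objective it takes to find such a solution. A graph $G=(V,E)$ is known, and a function $f:V\to\mathbb R$ is hidden behind an oracle. The task is to find a vertex whose value is no larger than that of any neighbor.

When evaluations are slow but can run in parallel, the number of rounds matters as well. Brânzei and Li [BL22] studied the trade-off between rounds and queries on grids. Brânzei, Panageas, and Paparas [BPP26] extended the study to general graphs. Their main theorem is a deterministic $t$-round algorithm with at most

$$\min\big(n,\ 4t\,n^{1/t}(s\Delta)^{1-1/t}\big)\tag{1}$$

queries, where $n$ is the number of vertices, $s$ the separation number, and $\Delta$ the maximum degree.

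Their lower bound involves neither $s$ nor $\Delta$. Moreover, (1) is trivial once $s\Delta\ge n$, although $O((s+\Delta)\log n)$ queries suffice with unlimited rounds [SS04]. In this paper we improve (1) and prove a matching lower bound for all values of the four parameters.

### 1.1 Examples

**Trees of High Degree.** For trees with $\Delta=\sqrt n$, bound (1) gives $O(n^{2/3})$ queries in three rounds. The worst-case complexity is $\Theta(\sqrt n)$.

**Large Separators and High Degree.** For $s=\Delta=\sqrt n$, bound (1) equals $n$ for every $t$. The worst-case complexity is $\Theta(n)$ in two rounds, $\Theta(n^{3/4})$ in three or four rounds, and $\Theta(n^{2/3})$ in five or six.

### 1.2 Graph Features and the Cost of a Round

Suppose we query $O(s\alpha)$ vertices that cut the graph into pieces of size at most $n/\alpha$. The best vertex found may touch $\Delta$ pieces. We can continue in all of them, as in [BPP26], and lose a factor of $\Delta$. Alternatively, we can query its neighbors to learn which piece to enter, as in [LTT89], and lose a round.

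Our algorithm mixes these two options. Most of the work in this paper goes into showing that no deterministic algorithm beats the best mixture by more than a constant factor in the worst case.

### 1.3 Model

We use the model of [BPP26]. The graph $G$ is connected and undirected. A query at $v$ returns $f(v)$, and $v$ is a *local minimum* if $f(v)\le f(u)$ for every $u$ in its neighborhood $N(v)$. A $t$-round algorithm issues $t$ batches of queries, each depending only on the answers to earlier batches, and then outputs a vertex.

**Query Complexity.** Let $D_t(G)$ be the least worst-case total number of queries of a deterministic $t$-round algorithm that always outputs a local minimum. Define $R_t(G)$ in the same way for randomized algorithms that succeed with probability at least $9/10$ on every input.

**Graph Features.** The *separation number* of $G$ is the least $s$ with the following property. From every subgraph, say with $n'$ vertices, one can delete at most $s$ vertices and divide the rest into two sets of size at most $2n'/3$ with no edge between them.

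Throughout, $1\le s\le n$ and $3\le\Delta\le n$ are integers. Let $\mathcal G(n,s,\Delta)$ be the class of connected graphs with at most $n$ vertices, separation number at most $s$, and maximum degree at most $\Delta$. Let $D_t(n,s,\Delta)$ and $R_t(n,s,\Delta)$ be the maxima of $D_t(G)$ and $R_t(G)$ over this class. We write $[t]=\{1,\dots,t\}$ and

$$m=n/s,\qquad \lambda=\log_\Delta n,\qquad p_t(k)=\max(0,\,2k-1-t).$$

### 1.4 Our Results

Our bounds are expressed through the following function, which we also use with real arguments:

$$\Phi_t(n,s,\Delta)=\min_{k\in[t]}\ k\Big(\Delta+n^{1/k}s^{1-1/k}\Delta^{p_t(k)/k}\Big).$$

First, we improve the upper bound.

**Theorem 1.** *Let $G\in\mathcal G(n,s,\Delta)$ and $t\ge1$. For every $k\in[t]$,*

$$D_t(G)\le(3k-2)\,n^{1/k}s^{1-1/k}\Delta^{p_t(k)/k}+\min(k-1,\,t-k)\,\Delta .$$

*In particular, $D_t(G)\le3\Phi_t(n,s,\Delta)$.*

The choices $k=1$ and $k=t$ give (1) with a smaller constant. For $k\le\lceil t/2\rceil$, the degree appears only additively. Our main result is that Theorem 1 is optimal.

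**Theorem 2.** *For every $t\ge1$, we have $D_t(n,s,\Delta)=\Theta(\Phi_t(n,s,\Delta))$. The hidden constants do not depend on $n$, $s$, $\Delta$, or $t$.*

To make the formula explicit, put $\alpha_k=(m\Delta^{p_t(k)})^{1/k}$, so that $\Phi_t=\min_k k(\Delta+s\alpha_k)$. We have

$$\alpha_k=\max\big(m^{1/k},\ \Delta^2(m/\Delta^{t+1})^{1/k}\big),$$

and the two expressions cross at $k=(t+1)/2$. Minimizing over $k$ gives the following table for constant $t$.

| Rounds | Range of $m=n/s$ | Order of $D_t(n,s,\Delta)$ |
|---|---|---|
| any $t$ | $m\ge\Delta^{t+1}$ | $n^{1/t}(s\Delta)^{1-1/t}$ |
| odd $t$ | $m\le\Delta^{t+1}$ | $\Delta+s\,m^{2/(t+1)}$ |
| even $t$ | $\Delta^{t/2}\le m\le\Delta^{t+1}$ | $s\,(m\Delta)^{2/(t+2)}$ |
| even $t$ | $m\le\Delta^{t/2}$ | $\Delta+s\,m^{2/t}$ |

With unlimited rounds, the worst-case deterministic complexity is $\Theta\big((s+\Delta)(1+\frac{\log(n/s)}{\log(2+\Delta/s)})\big)$; see Section 4.2.

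We also obtain tight bounds for randomized algorithms.

**Theorem 3.** *For every fixed $t\ge2$, with hidden constants depending only on $t$,*

$$R_t(n,s,\Delta)=\Theta\Big(\min\big\{\Phi_t(n,s,\Delta),\ \Phi_{t-1}(n/\log_\Delta n,\ s,\ \Delta)\big\}\Big).$$

Thus randomness lets an algorithm exchange one round for a reduction of $n$ by the factor $\log_\Delta n$, and in the worst case it gives nothing more. For $s=n$ the formula is $\Theta(n/\log_\Delta n)$. Hence the randomized $O(n/\log n)$ bound of [BPP26] for bounded degree and constant $t$ is optimal. We do not determine the randomized complexity when $t$ grows with $n$.

The hard graphs are thickened trees in which *hubs* of high degree alternate with paths. Each hub has so many branches that an algorithm cannot both locate the next relevant hub and learn which branch to follow within one round.

## 2 Related Work

**The Boolean Hypercube and Grids.** Aldous [Ald83] introduced steepest descent from a random warm start and proved a lower bound on the hypercube. Aaronson [Aar06] and Zhang [Zha09] obtained sharper bounds by hiding the minimum at the end of a random path, called a staircase. Our randomized lower bound also uses a staircase. As in Zhang's construction, one coordinate acts as a clock.

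**General Graphs.** Llewellyn, Tovey, and Trick [LTT89] gave the divide-and-conquer algorithm that alternates between a separator and the neighbors of its best vertex. They also introduced the adversary that keeps a connected region undecided. Lemma 7 below is a version of their adversary in which the region may contain one queried vertex. Santha and Szegedy [SS04] proved the $O((s+\Delta)\log n)$ bound, and Verhoeven [Ver06] improved the dependence on the degree for graphs of bounded genus. These works do not limit the number of rounds.

**Local Search in Rounds.** Brânzei and Li [BL22] found the complexity on grids of constant dimension for constant $t$. Section 4.4 follows their plan of showing that each round reveals only one more segment of the staircase.

The closest work is [BPP26], from which we take the use of the Shattering Lemma and of ball queries. Its $\Omega(tn^{1/t}-t)$ lower bound holds for every connected graph. Our lower bounds concern the hardest graph with given parameters, which is what decides whether a bound such as (1) can be improved.

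## 3 Algorithms

We order vertices by their values and break ties by index. A local minimum in this total order is also a local minimum of $f$.

### 3.1 Deterministic Algorithm

We use the following folklore lemma, proved in [BPP26, Lemma 1].

**Lemma 1 (Shattering Lemma).** *Let $G'$ be a graph with $n'$ vertices and separation number at most $s$, and let $K\in[1,n']$. There is a set of fewer than $3sn'/K$ vertices whose deletion leaves only components of size at most $K$.*

Consequently, for every nonempty $U\subseteq V$ and real $\alpha\ge1$, there is a nonempty set $S_\alpha(U)\subseteq U$ of size at most $3s\alpha$ such that all components of $G[U\setminus S_\alpha(U)]$ have size at most $|U|/\alpha$. If $|U|<\alpha$, take $U$ itself. Otherwise apply the lemma to $G[U]$ with $K=|U|/\alpha$, and add one vertex if the resulting set is empty.

As a warm-up, consider three rounds. Query $S_\alpha(V)$ with $\alpha=\sqrt{n/s}$, and then query the neighbors of its smallest vertex. If one of them is smaller still, query the component of $G-S_\alpha(V)$ containing it. The minimum of that component is a local minimum, and the total cost is at most $4\sqrt{sn}+\Delta$.

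For the general case, let $Q$ be the set of vertices queried so far and let $v$ be its minimum. The *active region* $U$ is the union of the components of $G-Q$ that contain a neighbor of $v$. Before the first query, set $U=V$. If $U$ is empty, then all neighbors of $v$ have been queried, so $v$ is a local minimum.

**Lemma 2.** *Suppose a round queries a nonempty set $S\subseteq U$, and let $U'$ be the new active region.*

*(a) $U'$ is a union of at most $\Delta$ components of $G[U\setminus S]$.*

*(b) If $S=N(v)\setminus Q$, then $U'$ is contained in one component of $G[U]$.*

*Proof.* The new minimum $v'$ either equals $v$ or lies in $U$. In both cases, all its unqueried neighbors lie in $U$. Since $U$ is a union of components of $G-Q$, each component of $G-(Q\cup S)$ that meets $U$ is a component of $G[U\setminus S]$. At most $\Delta$ of them contain a neighbor of $v'$. This proves (a).

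For (b), if $v'=v$ then $U'$ is empty. Otherwise, the component of $G[U]$ containing $v'$ contains all unqueried neighbors of $v'$, and hence all of $U'$. ∎

**Algorithm 1: Separators with optional neighborhood rounds.** The parameters are $k\in[t]$ and $\alpha\ge1$. Let $p=p_t(k)$, and note that $p\le k-1$. If $U$ ever becomes empty, output $v$ and stop.

- **Phase $i$, for $i=1,\dots,k-1$:**
  1. Query $S_\alpha(U)$ and update $v$ and $U$.
  2. If $i>p$, use another round to query $N(v)\setminus Q$, and update $v$ and $U$.
- **Last round:** Query all of $U$ and output the smallest queried vertex.

**Theorem 1 (restated).** *For $G\in\mathcal G(n,s,\Delta)$ and $k\in[t]$, we have $D_t(G)\le(3k-2)s\alpha_k+\min(k-1,t-k)\Delta$.*

*Proof.* Run Algorithm 1 with $\alpha=\alpha_k\ge1$. It uses at most $2k-1-p\le t$ rounds.

**Correctness.** By Lemma 2(a), the active region is empty after the last round. So the output is a local minimum.

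**Query Complexity Analysis.** By Lemma 2, each of the first $p$ phases multiplies $|U|$ by at most $\Delta/\alpha$, and each later phase multiplies it by at most $1/\alpha$. After all phases,

$$|U|\le n\Delta^p/\alpha^{k-1}.\tag{2}$$

For $\alpha=\alpha_k$, the right side equals $s\alpha$. The $k-1$ separator rounds cost at most $3s\alpha$ each. There are at most $k-1-p=\min(k-1,t-k)$ neighborhood rounds, each costing at most $\Delta$. Adding these costs gives the bound. ∎

### 3.2 Randomized Algorithm

We replace the last round of Algorithm 1 by a warm start [Ald83] inside the active region, followed by a ball query as in [BPP26].

**Algorithm 2: Separators followed by a warm start.** The parameters are $k\in[t-1]$, $\alpha$, and an integer $\rho\ge1$.

1. Run the $k-1$ phases of Algorithm 1 with $p=p_{t-1}(k)$. This takes at most $t-2$ rounds.
2. Query $\lceil3|U|/\rho\rceil$ independent uniform samples from $U$. Let $z$ be the smallest vertex queried so far.
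3. Query the ball of radius $\rho$ around $z$. Follow steepest descent from $z$ for at most $\rho-1$ steps and output the vertex reached.

**Proposition 1.** *For $t\ge2$, we have $R_t(n,s,\Delta)=O\big(t\,\Phi_{t-1}(n/\lambda,s,\Delta)\big)$.*

*Proof.* Let $n'=n/\lambda$, and let $k$ attain the minimum in $\Phi_{t-1}(n',s,\Delta)$. If $n'<s$, then $k=1$ and there are no phases. Set

$$\alpha=(n'\Delta^{p_{t-1}(k)}/s)^{1/k},\qquad \rho=\max(1,\lfloor\lambda/(2t)\rfloor).$$

Then $\alpha\ge1$ whenever $k\ge2$, and $\rho\ge\lambda/(4t)$.

**Correctness.** Let $U$ be the active region after Step 1. With probability at least $1-e^{-3}>9/10$, the sample contains one of the $\min(\rho,|U|)$ smallest vertices of $U$. In that case, fewer than $\rho$ vertices of $U$ are smaller than $z$.

The vertices after $z$ on its descent path are smaller than $z$, so they were not queried in Steps 1 and 2. Since $z$ is either in $U$ or the minimum from Step 1, these vertices all lie in $U$. The path therefore has at most $\rho-1$ edges. The ball contains the path and all its neighbors.

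**Query Complexity Analysis.** Step 1 costs at most $(k-1)(3s\alpha+\Delta)$. By (2), $|U|\le\lambda s\alpha$, so Step 2 costs at most $12ts\alpha+1$. The ball has at most $2\Delta^\rho\le2\max(\Delta,n^{1/(2t)})$ vertices. Finally, $\lambda\le\log_3n\le\sqrt n$, so $n^{1/(2t)}\le(n')^{1/k}\le s\alpha$. The total is $O(t(\Delta+s\alpha))$. ∎

## 4 Lower Bounds

A *tree-partition of width at most $w$* of a graph assigns its vertices to the nodes of a tree, at most $w$ to each node, so that adjacent vertices go to equal or adjacent nodes. We say that a vertex lies *over* its node. Let $\mathcal T(n,s,\Delta)$ be the class of connected graphs with at most $n$ vertices, maximum degree at most $\Delta$, and a tree-partition of width at most $s$. All our hard graphs belong to this class.

**Definition 1 (Hub Trees).** Fix positive integers $d_1,\dots,d_{t+1}$ and $c_1,\dots,c_t$. For $i\in[t+1]$ and an integer $r\ge0$, define a rooted tree $T(i,r)$. Its root is called a *hub* of *level* $i$ and *credit* $r$.

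- The tree $T(t+1,r)$ consists of a root and $d_{t+1}$ leaves.
- For $i\le t$, the root of $T(i,r)$ has $d_i$ children. Each child is the first node of a separate path, called a *spine*, with $\sum_{e=0}^r(e+1)c_i$ nodes. Every spine node has one additional child. For each $e\in\{0,\dots,r\}$, exactly $(e+1)c_i$ of these additional children on each spine are roots of copies of $T(i+1,r-e)$.

The *branches* of a hub are the subtrees rooted at its children.

Credit handles algorithms that divide their queries unevenly among the rounds. After a large batch, the adversary spends credit to get more hubs to choose from.

**Definition 2 (Admissible Parameters).** For real $A\ge1$, the parameters are *$A$-admissible* if $d_{t+1}=1$ and, for all $i\in[t]$,

$$d_i\le\lceil\Delta/2\rceil,\qquad c_i\ge4,\qquad d_ic_id_{i+1}\ge A.$$

### 4.1 Properties of the Construction

The next three lemmas are proved in Appendix A.

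**Lemma 3.** *(a) $\mathcal T(n,s,\Delta)\subseteq\mathcal G(n,s,\Delta)$.*

*(b) Let $n\ge64$, and let $G\in\mathcal T(\lfloor n/8\rfloor,\max(1,\lfloor s/8\rfloor),8)$ have at least two vertices. There is $G'\in\mathcal T(n,s,3)$ with $D_t(G')\ge D_t(G)/9$ and $R_t(G')\ge R_t(G)/9$ for all $t$.*

It therefore suffices to prove the lower bounds of Theorems 2 and 3 for $\Delta\ge8$, using graphs in $\mathcal T(n,s,\Delta)$. To see this, suppose $\Delta<8$. If $n<64$, the claimed bounds are $O(1)$, and a single edge requires a query. If $n\ge64$, apply Lemma 3(b). Passing to its parameters decreases each of $n$, $s$, and $n/\log_\Delta n$ by a factor of at most $16$, and it increases $\Delta$. So both formulas decrease by a factor of at most $16$.

**For the rest of Section 4, assume $\Delta\ge8$.** The size of our hub trees is controlled by

$$M_j(A)=\max_{j/2\le k\le j}A^k\Delta^{-p_j(k)},$$

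where $k$ ranges over integers.

**Lemma 4 (Choice of Parameters).** *Let $A\ge1$.*

*(a) There are $A$-admissible parameters with $\prod_{i=1}^td_ic_i\le5^tM_t(A)$.*

*(b) If $t\ge2$, there are $A$-admissible parameters with*

$$\max(1,\lambda/c_t)\prod_{i=1}^td_ic_i\le5^t\max\big(M_t(A),\ \lambda M_{t-1}(A)\big).$$

We thicken trees using a standard property of expanders.

**Lemma 5.** *There is an absolute constant $\varepsilon\in(0,1)$ with the following property. For each $w\ge1$, there is a connected graph $H_w$ with $w$ vertices and maximum degree at most $3$ in which deleting any set of at most $\varepsilon w$ vertices leaves a component of size at least $3w/4$.*

**Light Subtrees and Cores.** For a tree $T$, the Cartesian product $T\,\square\,H_w$ has a copy of $H_w$ over each node. It also has the edges $(x,h)(y,h)$ for every edge $xy$ of $T$ and every vertex $h$ of $H_w$.

Let $Q$ be a set of vertices of the product, and let $B$ be a subtree of $T$. The *load* of $B$ is the number of vertices of $Q$ over $B$. We call $B$ *light* if its load is at most $\varepsilon w$.

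For light $B$, delete from $H_w$ every $h$ such that $(x,h)\in Q$ for some $x\in B$. Let $\Gamma_Q(B)$ be the remaining component of size at least $3w/4$. The set $B\times\Gamma_Q(B)$ is connected and avoids $Q$. Let $\operatorname{core}_Q(B)$ be the component containing it in the subgraph induced by $(B\times V(H_w))\setminus Q$.

**Lemma 6.** *Let $B'\subseteq B$ and $Q\subseteq Q'$. Suppose $B$ is light for $Q$ and $B'$ is light for $Q'$. Then*

$$|\Gamma_{Q'}(B')\cap\Gamma_Q(B)|\ge w/2\quad\text{and}\quad\operatorname{core}_{Q'}(B')\subseteq\operatorname{core}_Q(B).$$

*Proof.* The first claim holds because both sets have size at least $3w/4$. It implies that the two cores intersect. The core of $B'$ is connected, lies over $B$, and avoids $Q$, so it is contained in the core of $B$. ∎

The next lemma, adapted from the adversary of [LTT89], lets us argue without mentioning function values.

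**Lemma 7 (Territory Lemma).** *Let $G$ be connected and let $W_0=V$. An adversary receives $t$ batches of queries, one after another. Suppose that, as long as their total size is at most $q$, it can choose after batch $i$ a "territory" $W_i\subseteq W_{i-1}$ such that:*

- *$G[W_i]$ is connected and has at least two vertices;*
- *at most one vertex of $W_i$ has been queried so far.*

*Then $D_t(G)>q$.*

*Proof.* Consider a deterministic algorithm that always makes at most $q$ queries. After round $i$, we will have fixed $f$ exactly on $V\setminus W_i$ and on the queried vertex of $W_i$, if there is one. We maintain two invariants, which are vacuous for $i=0$.

- **(I1)** Every vertex outside $W_i$ has a neighbor in $W_i$, or a neighbor outside $W_i$ with a smaller value.
- **(I2)** The queried vertex of $W_i$, if there is one, has a smaller value than every vertex outside $W_i$.

For any $z\in W_i$, extend the fixed values to a function $f_z$ by setting

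$$f_z(x)=\theta+\eta\cdot\operatorname{dist}_{G[W_i]}(x,z)\qquad(x\in W_i).$$

By (I2), we can choose a small $\eta>0$ and a real $\theta$ so that this agrees with the value at the queried vertex, if any, and stays below all values outside $W_i$. By (I1), every vertex other than $z$ then has a neighbor with a strictly smaller value. So $z$ is the only local minimum of $f_z$. The existence of $f_z$ also shows that the answers so far come from an actual input, so the next batch respects the budget $q$.

Given batch $i+1$ and the territory $W_{i+1}$, let $z$ be the queried vertex of $W_{i+1}$, or any vertex of $W_{i+1}$ if none is queried. Answer according to $f_z$. Fix its values outside $W_{i+1}$, and also at $z$ if $z$ is queried. Invariant (I1) holds because every vertex other than $z$ has a smaller neighbor under $f_z$. Invariant (I2) holds because $z$ is the strict global minimum of $f_z$.

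After round $t$, choose $z\in W_t$ different from the output. The algorithm fails on $f_z$. ∎

### 4.2 Lower Bound for Unlimited Rounds

We begin with a bound that does not depend on $t$. It illustrates the Territory Lemma and covers one case of Theorem 2. Let $b=\max(2,\Delta/s)$.

**Proposition 2.** *There is $G\in\mathcal T(n,s,\Delta)$ such that $D_t(G)=\Omega(sb(1+\log_bm))$ for all $t$.*

Theorem 1 with $k=\max(1,\lceil\log_bm\rceil)$ matches this bound as soon as $t\ge2k-1$.

*Proof.* We apply Lemma 7. The adversary processes the queries of each batch one at a time.

*Case 1: $\Delta<4s$.* Let $w=\max(1,\lfloor s/2\rfloor)$ and $\tau=\lfloor\log_2(n/w)\rfloor\ge1$. Let $G=T\,\square\,H_w$, where $T$ is a path with $2^\tau$ nodes. Its maximum degree is at most $5$.

The adversary keeps a light interval $I$ of $T$, initially the whole path, and uses the territory $\operatorname{core}_Q(I)$. When the load of $I$ reaches $L=\lfloor\varepsilon w\rfloor+1$, it replaces $I$ by a half of $I$ with load at most $\lfloor L/2\rfloor\le L-1$. This half is light. The territories are nested by Lemma 6.

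Each halving takes at least $L/2$ new queries. With fewer than $\tau L/2$ queries there are at most $\tau-1$ halvings, so $I$ keeps at least two nodes. Hence $D_t(G)\ge\tau L/2=\Omega(s(1+\log_2m))$. This suffices because $2\le b<4$.

*Case 2: $\Delta\ge4s$.* Let $g=\lfloor b\rfloor-2\ge2$. Let $T$ be the deepest complete $g$-ary tree with at most $m$ nodes, and let $\tau$ be its depth. We have $\tau\ge1$ because $g+1\le\Delta/s\le m$. Also $2g^{\tau+1}>m$, so $\tau=\Omega(1+\log_bm)$.

Form $G$ by placing a clique of size $s$ over each node and joining the cliques of adjacent nodes completely. All degrees are less than $(g+2)s\le\Delta$.

The adversary works in stages of $(g-1)s$ queries. It starts each stage at an internal node $x$ whose subtree has fewer than $s$ queried vertices over it. Initially $x$ is the root. It picks a currently unqueried vertex $v$ over $x$.

Call a child of $x$ *open* if its subtree has fewer than $s$ queried vertices over it. Throughout the stage, fewer than $gs$ queried vertices lie over the subtree of $x$, so some child is open. The territory consists of $v$ and all unqueried vertices over the subtrees of open children. It is connected because each node of these subtrees has an unqueried vertex over it.

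The territory only shrinks during a stage. At the end of the stage the adversary moves to an open child, and the next territory is contained in the current one. This continues for $\tau$ stages, so $D_t(G)>\tau(g-1)s\ge\tau bs/5$. ∎

### 4.3 Lower Bound for $t$ Rounds

We now show that an algorithm on a thickened hub tree advances by only one level per round.

**Proposition 3.** *Let $T=T(1,t)$ have $A$-admissible parameters, and let $G=T\,\square\,H_w$. Then $G$ has maximum degree at most $\Delta$, and*

$$|V(T)|\le4\cdot8^t\prod_{i=1}^td_ic_i,\qquad D_t(G)>\frac{\varepsilon}{16}\,tAw.$$

*Proof.* The maximum degree is at most $\lceil\Delta/2\rceil+4\le\Delta$.

**Size.** The number of hubs of level $t+1$ is

$$Y=\Big(\prod_{i=1}^td_ic_i\Big)\sum_{\substack{e_1,\dots,e_t\ge0\\e_1+\dots+e_t\le t}}\ \prod_{i=1}^t(e_i+1)\ \le\ 8^t\prod_{i=1}^td_ic_i .$$

Here the sum has $\binom{2t}{t}\le4^t$ terms, and each is at most $2^t$ because $e+1\le2^e$.

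The number of hubs grows by a factor of at least $4$ per level, so there are at most $4Y/3$ hubs. There is one spine node for each hub other than the root, and there are $Y$ leaves. Thus $|V(T)|\le4Y$.

**The Invariant.** Put $q=\varepsilon Aw/16$. Suppose the batches $Q_1,\dots,Q_t$ have total size at most $tq$. Let $e_i=\lfloor|Q_i|/q\rfloor$, so that $\sum_ie_i\le t$ and $|Q_i|<(e_i+1)q$.

After $i-1$ rounds, let $Q$ be the set of all queries so far. The adversary holds:

- a hub $x$ of level $i$ and credit $r=t-\sum_{j<i}e_j$;
- a vertex $h$ of $H_w$;
- a family $\mathcal B$ of at least $d_i/4$ branches of $x$, such that each $B\in\mathcal B$ is light and satisfies $h\in\Gamma_Q(B)$.

This state determines the set

$$W=\{(x,h)\}\cup\bigcup_{B\in\mathcal B}\operatorname{core}_Q(B).$$

If $y$ is the root of $B\in\mathcal B$, then $(x,h)$ is adjacent to $(y,h)\in\operatorname{core}_Q(B)$. So $W$ is connected and has at least two vertices. Only $(x,h)$ can have been queried. The adversary uses $W$ as its territory after each round.

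Initially, $x$ is the root, $h$ is arbitrary, and $\mathcal B$ contains all branches of $x$.

**Choosing the Next Hub.** Let $Q'=Q\cup Q_i$. Since $e_i\le r$, the branches in $\mathcal B$ contain exactly $|\mathcal B|(e_i+1)c_i$ hubs of level $i+1$ and credit $r-e_i$. The subtrees of these hubs are disjoint. Their total load under $Q'$ is at most $|\mathcal B|\varepsilon w+(e_i+1)q$. So the subtree of one such hub $x'$ has load at most

$$\frac{\varepsilon w}{c_i}+\frac{q}{|\mathcal B|c_i}\ \le\ \frac{\varepsilon w}{4}+\frac{\varepsilon wA}{4d_ic_i}\ \le\ \frac{\varepsilon w\,d_{i+1}}{2}.$$

The last step uses $A\le d_ic_id_{i+1}$. It follows that at least $d_{i+1}/2$ branches of $x'$ are light for $Q'$.

**Choosing the Next Coordinate.** Let $B\in\mathcal B$ be the branch containing $x'$. By Lemma 6, each light branch $B'$ of $x'$ satisfies $|\Gamma_{Q'}(B')\cap\Gamma_Q(B)|\ge w/2$. By averaging, some $h'\in\Gamma_Q(B)$ belongs to $\Gamma_{Q'}(B')$ for at least $d_{i+1}/4$ light branches $B'$. Let $\mathcal B'$ be the family of these branches.

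The state $(x',h',\mathcal B')$ satisfies the invariant after $i$ rounds. The vertex $(x',h')$ lies in $B\times\Gamma_Q(B)\subseteq\operatorname{core}_Q(B)$. By Lemma 6, the new cores also lie in $\operatorname{core}_Q(B)$. So the new territory is contained in $W$, and Lemma 7 gives $D_t(G)>tq$. ∎

**Theorem 2 (restated).** *For every $t\ge1$, we have $D_t(n,s,\Delta)=\Theta(\Phi_t(n,s,\Delta))$, with absolute constants.*

*Proof.* The upper bound is Theorem 1. For the lower bound, let

$$a=\min_{k\in[t]}\alpha_k,\qquad C=160^2,\qquad b'=\max(C,\Delta/s).$$

*Case 1: $a>b'$.* Set $A=a/C>1$. For every integer $k$ with $t/2\le k\le t$,

$$A^k\Delta^{-p_t(k)}\le C^{-k}\alpha_k^k\Delta^{-p_t(k)}=C^{-k}m\le160^{-t}m.$$

Thus $M_t(A)\le160^{-t}m$. Apply Proposition 3 with $w=s$ and the parameters from Lemma 4(a). The tree has at most $4\cdot40^tM_t(A)\le m$ nodes, so $G\in\mathcal T(n,s,\Delta)$. We obtain $D_t(G)=\Omega(tsa)$. On the other hand, $\Phi_t\le t(\Delta+sa)\le2tsa$.

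*Case 2: $a\le b'$.* Let $k_0=\max(1,\lceil\log_{b'}m\rceil)$. If $2k_0-1\le t$, then $\alpha_{k_0}=m^{1/k_0}\le b'$. Otherwise, the index attaining $a$ is at most $t<2k_0$. In both situations some $k\le\min(t,2k_0)$ has $\alpha_k\le b'$. Therefore

$$\Phi_t\le2k_0(\Delta+sb')\le4sb'(1+\log_{b'}m).$$

Since $b\le b'\le Cb$, Proposition 2 gives a lower bound of this order. ∎

### 4.4 Randomized Lower Bound

Against a randomized algorithm, the input must be chosen in advance. We hide a staircase in a hub tree, and replace the expanders by de Bruijn shifts that randomize its position between consecutive hubs. For $t\ge2$, let

$$F(A)=\max\big(M_t(A),\ \lambda M_{t-1}(A)\big),\qquad\kappa=10\cdot5^t.$$

**Proposition 4.** *Let $t\ge2$, $A\ge1$, and $w\in[s]$ satisfy $\kappa wF(A)\le n$. Some $G\in\mathcal T(n,s,\Delta)$ has $R_t(G)\ge Aw/5$.*

*Proof.* Let $\beta=\lfloor\Delta/3\rfloor$ and $\ell=\lceil\log_\beta n\rceil$. Since $\Delta\ge8$, we have $\beta\ge\Delta^{1/3}$, so $\ell\le4\lambda$.

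**The Tree.** Take the parameters from Lemma 4(b) and change $d_{t+1}$ to $2$. Obtain $T$ from $T(1,0)$ by inserting $\ell$ new nodes on each edge from a hub down to one of its spines.

Let $Y=\prod_{i=1}^td_ic_i$. There are at most $4Y/3$ hubs, at most $4Y/3$ spine nodes, $2Y$ leaves, and at most $4Y/(3c_t)$ spines. Hence

$$|V(T)|\le\frac{14}{3}Y+\frac{16\lambda}{3c_t}Y\le\kappa F(A).$$

**The Graph.** The vertex set of $G$ is $V(T)\times\{0,\dots,w-1\}$. For each node $x$, child $y$ of $x$, and coordinate $h$:

- if $x$ is a hub, join $(x,h)$ to $(y,h)$;
- otherwise, join $(x,h)$ to $(y,(\beta h+j)\bmod w)$ for each *digit* $j\in\{0,\dots,\beta-1\}$. We call this a *shift*.

Each residue modulo $w$ arises from exactly $\beta$ pairs $(h,j)$. So degrees are at most $\lceil\Delta/2\rceil+\beta\le\Delta$ over hubs, and at most $3\beta\le\Delta$ elsewhere.

After $L\ge\ell$ shifts with independent uniform digits, the coordinate $h$ becomes $(\beta^Lh+J)\bmod w$, where $J$ is uniform in $\{0,\dots,\beta^L-1\}$. Since $\beta^L\ge w$, every coordinate has positive probability, and this probability is at most

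$$\lceil\beta^L/w\rceil/\beta^L\le2/w.\tag{3}$$

In particular, all vertices over the root can reach a common vertex over a hub of level $2$. Every other vertex has a neighbor over its parent node. So $G$ is connected, and $G\in\mathcal T(n,s,\Delta)$.

**The Distribution.** Let $o$ be the vertex over the root with coordinate $0$. Choose a uniform leaf of $T$. Follow the tree path to that leaf in $G$, starting at $o$ and using independent uniform digits. Call the resulting path $\Pi$. Let $\Pi_i$ be its prefix ending over the hub of level $i$.

For a downward path $P$ starting at $o$, define

$$f_P(v)=\begin{cases}-j&\text{if }v\text{ is reached after }j\text{ steps of }P,\\ \operatorname{dist}_G(o,v)&\text{if }v\notin P.\end{cases}$$

Every vertex except the end of $P$ has a neighbor with a smaller value. The input is $f_\Pi$, whose only local minimum is the end of $\Pi$.

For each $i\in[t]$ and each vertex $v$, we claim that

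$$\Pr[v\in\Pi\setminus\Pi_{i+1}\mid\Pi_i]\le\frac1{d_ic_id_{i+1}}\cdot\frac2w\le\frac2{Aw}.\tag{4}$$

The probability is zero unless $v$ lies over a branch of a hub of level $i+1$. Given $\Pi_i$, the path chooses that hub and that branch with probability at most $1/(d_ic_id_{i+1})$. Given also the leaf, it makes at least $\ell$ fresh shifts before reaching the node of $v$. Now (3) gives the claim.

**Success Probability.** Let $q=R_t(G)$. By averaging, some deterministic $t$-round algorithm makes at most $q$ queries on every input and succeeds on $f_\Pi$ with probability at least $9/10$. We may assume that it never repeats a query.

Consider a simulated run in which round $i$ is answered according to $f_{\Pi_{i+1}}$, and let $Q_i$ be its $i$-th batch. Since queries are not repeated, the answers are consistent with some function. Hence $\sum_i|Q_i|\le q$.

The batch $Q_i$ is determined by $\Pi_i$. By (4), the probability that $Q_i$ meets $\Pi\setminus\Pi_{i+1}$ for some $i$ is at most

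$$\frac2{Aw}\sum_{i=1}^t\mathbb E|Q_i|\le\frac{2q}{Aw}.$$

The functions $f_\Pi$ and $f_{\Pi_{i+1}}$ agree outside $\Pi\setminus\Pi_{i+1}$. So if this event does not occur, the simulated run is the real run on $f_\Pi$.

The simulated output is determined by $\Pi_{t+1}$. Given this prefix, two leaves remain equally likely, so that output is correct with probability at most $1/2$. Thus $9/10\le1/2+2q/(Aw)$, which gives $q\ge Aw/5$. ∎

**Theorem 3 (restated).** *For every fixed $t\ge2$, we have $R_t(n,s,\Delta)=\Theta(\Psi)$, where*

$$\Psi=\min\{\Phi_t(n,s,\Delta),\ \Phi_{t-1}(n/\lambda,s,\Delta)\}.$$

*Proof.* The upper bound follows from Theorem 1 and Proposition 1.

For the lower bound, we first recall that $\Omega(\Delta)$ queries are needed [Aar06]. Take a star with $\Delta-1$ leaves. Give the center value $0$, one uniformly random leaf value $-1$, and the other leaves value $1$. An algorithm with $q$ queries succeeds with probability at most $(q+1)/(\Delta-1)$.

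*Case 1: $m\ge\kappa\lambda$.* The function $F$ is continuous and unbounded, and $F(1)=\lambda$. Choose $A\ge1$ with $\kappa F(A)=m$. Proposition 4 with $w=s$ gives a lower bound of $sA/5$.

If $F(A)=M_t(A)$, then some $k\in[t]$ satisfies $m\Delta^{p_t(k)}=\kappa A^k$. Otherwise, some $k\in[t-1]$ satisfies $(m/\lambda)\Delta^{p_{t-1}(k)}=\kappa A^k$. In both situations $\Psi\le t(\Delta+\kappa sA)$. Together with the star, this proves the bound.

*Case 2: $m<\kappa\lambda$.* Let $w=\lfloor n/(\kappa\lambda)\rfloor\le s$. Taking $k=1$ gives $\Psi\le\Delta+n/\lambda\le\Delta+\kappa(w+1)$. If $w=0$, the star suffices. Otherwise, Proposition 4 with $A=1$ gives the additional lower bound $w/5$. ∎

## Methodology

The results and text of this paper were produced by an AI model. The proofs have not been machine-checked. They use two outside results as black boxes: Lemma 1 and the existence of cubic expanders.

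## References

[Aar06] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35(4):804–824, 2006.

[Ald83] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11(2):403–413, 1983.

[BL22] S. Brânzei and J. Li. The query complexity of local search and Brouwer in rounds. *COLT*, PMLR 178:5128–5145, 2022.

[Bol88] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3):241–244, 1988.

[BPP26] S. Brânzei, I. Panageas, and D. Paparas. The query complexity of local search in rounds on general graphs. arXiv:2601.13266, 2026.

[LTT89] D. C. Llewellyn, C. Tovey, and M. Trick. Local optimization on graphs. *Discrete Applied Mathematics*, 23(2):157–178, 1989.

[SS04] M. Santha and M. Szegedy. Quantum and classical query complexities of local search are polynomially related. *STOC*, 494–501, 2004.

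[Ver06] Y. F. Verhoeven. Enhanced algorithms for local search. *Information Processing Letters*, 2006. arXiv:quant-ph/0506019.

[Zha09] S. Zhang. Tight bounds for randomized and quantum local search. *SIAM Journal on Computing*, 39(3):948–977, 2009.

## A Appendix: Lower Bounds

This appendix proves the three lemmas deferred from Section 4.1.

### A.1 Tree-Partitions and Degree Reduction

*Proof of Lemma 3.* **Part (a).** Consider a subgraph with $n'$ vertices. Weight each node of the partition tree by the number of these vertices over it. Choose a weighted centroid, that is, a node whose deletion leaves components of weight at most $n'/2$. Delete the at most $s$ vertices over it.

If some remaining component of the tree has weight at least $n'/3$, use it as one side. Otherwise, add components to one side until its weight reaches $n'/3$ or none remain. In both cases each side has weight at most $2n'/3$, and no edge joins the two sides.

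**Part (b).** Replace each vertex $v$ of $G$ by a path $(v,1),\dots,(v,\deg v)$. Attach each edge formerly incident to $v$ to a different vertex of this path. The resulting graph $G'$ is connected, has at most $n$ vertices, and has maximum degree at most $3$.

If $s\ge8$, the inherited tree-partition has width at most $8\lfloor s/8\rfloor\le s$. If $s<8$, then $G$ has a tree-partition of width $1$, so it is a tree, and $G'$ is also a tree. Thus $G'\in\mathcal T(n,s,3)$.

Given $f$ on $G$, let $(v,i_v)$ be the path vertex carrying the edge to the smallest neighbor of $v$. Set

$$\eta_v=\tfrac18\min\{f(u)-f(v):u\in N(v),\ f(u)>f(v)\},$$

with $\eta_v=1$ if this set is empty. Define $f'(v,i)=f(v)+\eta_v|i-i_v|$. A query to $f'$ can be answered in the same round by querying $f$ at $v$ and its at most eight neighbors.

A local minimum of $f'$ must have the form $(v,i_v)$. Suppose $v$ is not a local minimum of $f$. Then $(v,i_v)$ has a neighbor $(u,j)$ with $f(u)<f(v)$, and

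$$f'(u,j)\le f(u)+7\eta_u<f(v)=f'(v,i_v).$$

So every local minimum of $f'$ gives one of $f$. Any algorithm for $G'$ therefore yields one for $G$ with the same number of rounds, the same success guarantee, and at most nine times as many queries. ∎

### A.2 Choice of Parameters

*Proof of Lemma 4.* Let $u=\min(\Delta,A)$. The map $\phi(x)=\min(\Delta,A/x)$ sends $[1,u]$ into itself, and $\phi(1)=u$. Write $\phi^i$ for its $i$-th iterate. For $\delta\in[1,u]$, define

$$P_j(\delta)=\prod_{i=0}^{j-1}\frac A{\phi^i(\delta)},\qquad P_0(\delta)=1.$$

**Two Estimates.** For $j\ge1$, we claim that

$$P_j(1)\le M_j(A),\tag{5}$$

$$P_j(\delta)\le\max\big(M_j(A)/\delta,\ M_{j+1}(A)/A\big).\tag{6}$$

For (5), the following table gives the orbit of $1$. In each row, $P_j(1)=A^k\Delta^{-p_j(k)}$ for the listed $k$, and $j/2\le k\le j$.

| Range | Orbit of $1$ under $\phi$ | $k$ |
|---|---|---|
| $A\ge\Delta^2$ | $1,\Delta,\Delta,\Delta,\dots$ | $j$ |
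| $\Delta\le A<\Delta^2$ | $1,\Delta,A/\Delta,\Delta,A/\Delta,\dots$ | $\lfloor j/2\rfloor+1$ |
| $A<\Delta$ | $1,A,1,A,\dots$ | $\lceil j/2\rceil$ |

For (6), suppose first that $A/\delta\ge\Delta$. Then $\phi(\delta)=\Delta=\phi(1)$, so $P_j(\delta)=P_j(1)/\delta$ and (5) applies.

Otherwise, the orbit of $\delta$ alternates between $\delta$ and $A/\delta$. For odd $j$, this gives $P_j(\delta)=A^{(j+1)/2}/\delta\le M_j(A)/\delta$. For even $j$, it gives $P_j(\delta)=A^{j/2}\le M_{j+1}(A)/A$, because $p_{j+1}(j/2+1)=0$.

**Rounding.** Given $\delta\in[1,u]$, set $\delta_{t+1}=1$, $\delta_t=\delta$, and $\delta_i=\phi(\delta_{i+1})$ for $i<t$. Then $\delta_i\delta_{i+1}\le A$ for all $i\in[t]$. Define

$$d_i=\lceil\delta_i/2\rceil,\qquad c_i=\big\lceil4A/(\delta_i\delta_{i+1})\big\rceil.$$

We have $\delta_i/2\le d_i\le\delta_i$ and $4\le c_i\le5A/(\delta_i\delta_{i+1})$. The parameters are $A$-admissible, and $d_ic_i\le5A/\delta_{i+1}$. Hence

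$$\prod_{i<t}d_ic_i\le5^{t-1}P_{t-1}(\delta),\qquad d_tc_t\le5A,\qquad d_t\le\delta.\tag{7}$$

**Part (a).** Take $\delta=u$. By (7) and (5), the full product is at most $5^tAP_{t-1}(u)=5^tP_t(1)\le5^tM_t(A)$.

**Part (b).** By (7), the quantity to be bounded is at most $5^tZ$, where $Z=P_{t-1}(\delta)\max(A,\lambda\delta)$.

- If $A/\lambda\ge u$, take $\delta=u$. Then $Z=P_t(1)\le M_t(A)$.
- If $1\le A/\lambda<u$, take $\delta=A/\lambda$. Then (6) gives $Z=AP_{t-1}(\delta)\le\max(\lambda M_{t-1}(A),M_t(A))$.
- If $A/\lambda<1$, take $\delta=1$. Then $Z=\lambda P_{t-1}(1)\le\lambda M_{t-1}(A)$. ∎

### A.3 Expanders

*Proof of Lemma 5.* By [Bol88], there is $\gamma>0$ such that, for every sufficiently large even $w$, some cubic graph on $w$ vertices has at least $\gamma|X|$ edges leaving each set $X$ with $|X|\le w/2$.

For large odd $w$, subdivide one edge of such a graph on $w-1$ vertices. For the finitely many remaining $w$, use a path. After decreasing $\gamma$, we may assume that $\gamma\le1$ and that all these graphs $H_w$ satisfy the same expansion bound. Set $\varepsilon=\gamma/25$.

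Delete at most $\varepsilon w$ vertices, and suppose all remaining components have size less than $3w/4$. Then some union $X$ of components satisfies $w/8\le|X|\le w/2$:

- If the largest component has more than $w/2$ vertices, take all the others.
- If its size is between $w/8$ and $w/2$, take it alone.
- Otherwise, add components until the total first reaches $w/8$.

Every edge leaving $X$ ends at a deleted vertex. Thus $\gamma w/8\le3\varepsilon w$, which contradicts the choice of $\varepsilon$. ∎
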